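# The Limits of Moment Equilibrium in the First-Price Auction: Separation, Identification, and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a moment equilibrium (Kasberger, 2022), bidders with i.i.d. private values know the range and the mean of the (winning) bid and minimize their maximal loss. Bids inside the range increase in value and therefore reveal it. We show that this property does not survive a second statistic. For any number of bidders and any $k\ge2$ smooth, non-redundant statistics, we construct an equilibrium in which bids strictly decrease on an interval of values, and two value distributions that generate the same bids. As in the original analysis, the highest bid in the range counts as a sure win. When bidders know the mean and the variance, some value distributions with a positive density have no symmetric separating equilibrium. With many bidders and tailored statistics of the highest opposing bid, an equilibrium can realize less than one third of the efficient surplus. If all ties are evaluated by the auction's rule, no statistics push this share below $(1-\ln2)/2$.

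## 1 Introduction

This paper asks how much information can be added to the model of Kasberger (2022) before bids stop revealing values. Bidders in that model know the lowest bid, the highest bid, and one average, and they minimize the maximal loss over all bid distributions that fit. The model's theorems on existence and identification rest on a bidding function that increases in value. Kasberger suggests allowing further moments, with Bayes-Nash equilibrium as the limiting case. Bids increase in value with one moment and with full information, so one might expect the same in between.

A second moment is enough to overturn this expectation. Suppose a bidder knows that her only opponent's bid lies in $[0,1]$ and has mean $1/2$ and variance $1/8$. For values $v$ between $49/40$ and $121/96$, her unique minimax bid is
$$\beta(v)=v-\sqrt{v(v-1)},$$
which is strictly *decreasing*. Each of these bids is also the unique minimax bid of a lower type, and the belief is correct in an equilibrium.

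Our main result is that no choice of two or more smooth, non-redundant statistics avoids the problem (Theorem 1). For every number of bidders, and for statistics of individual or of winning bids, some equilibrium has a strictly decreasing segment. Moreover, two value distributions can produce the same bids even if both equilibria are separating. The theorem uses Kasberger's convention that the highest bid in the range is a sure win. The distributions that we construct have atoms and gaps.

Selecting another equilibrium need not help. When bidders know the mean and the variance, there are smooth positive value densities with no symmetric separating equilibrium (Theorem 2).

Finally, we ask how costly non-monotone bidding can be (Theorem 3). With many bidders and tailored, discontinuous statistics of the highest opposing bid, more than two thirds of the efficient surplus can be lost. This happens although the bidders are ex-ante identical and share the same correct information. If all ties are evaluated by the auction's rule, every equilibrium retains at least $15\%$ of the efficient surplus.

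### 1.1 Related Literature

The closest paper is Kasberger (2022), whose equilibrium notion and distinction between bidding too high and too low we use. The decision criterion is due to Savage (1951), and Kasberger and Schlag (2024) apply it to a single bidder. In Bayesian auctions, monotonicity follows from single crossing (Athey, 2001), and it underlies the identification argument of Guerre, Perrigne, and Vuong (2000). Feffer (2024) studies bidders who learn finitely many moments of the type distribution and have exact best responses.

Decisions under moment constraints are studied by Perakis and Roels (2008) and Carrasco et al. (2018), among others. Van Eck, Kleer, and van Leeuwaarden (2025) use the same two- and three-point distributions as our mean-variance example. They maximize a seller's competitive ratio and find that the price can rise with the variance. We vary the decision maker's own type and require beliefs to be correct in equilibrium.

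Our worst cases come from the classical theory of canonical representations (Karlin and Studden, 1966). Widely separated atoms are a known way to make moments uninformative; see Cristi, Russo, and Zhang (2026). Our additional constraint is that every atom of the true distribution must be some type's minimax bid.

The symmetric Bayes-Nash equilibrium with i.i.d. values is efficient. With asymmetric independent values, Bayes-Nash equilibria retain a share $1-1/e^2$ of the surplus (Jin and Lu, 2023). A recent preprint gives guarantees for maximin bidders (arXiv:2612.26081). The guarantee in Theorem 3 adapts the deviation argument of Syrgkanis and Tardos (2013).

## 2 The Model

### 2.1 Basics

There are $n\ge2$ risk-neutral bidders in a first-price auction with uniform tie-breaking. Their private values are i.i.d. draws from a distribution $F$ with compact support in $\mathbb R_+$. We identify distributions with their distribution functions and write $[x]$ for the point mass at $x$.

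If the highest opposing bid has distribution $W$, the supremum of the payoffs available to type $v$ is $\sup_x(v-x)W(x)$. The *loss* of a bid is the amount by which its payoff falls short of this number. Let $L(b|v)$ be the supremum of the loss of $b$ over the distributions that the bidder deems feasible. A *minimax bid* minimizes $L(\cdot|v)$. Bids are deterministic.

### 2.2 Moment Beliefs and Equilibrium

The *statistics* are Borel functions $\varphi=(\varphi_1,\dots,\varphi_k)$ that are bounded on the range of bids. A belief $(l,m,u)$ defines the set
$$\mathcal K=\Big\{B\text{ on }[l,u]:\int\varphi\,dB=m\Big\}.$$
The model has three versions. The first two are Kasberger's, and the third coincides with the first when $n=2$.

| Version | $\mathcal K$ must contain the distribution of | $\alpha$ |
|---|---|---|
| individual | each opponent's independent bid | $n-1$ |
| aggregate | the highest of $n$ i.i.d. bids | $(n-1)/n$ |
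| opposing-bid | the highest of $n-1$ i.i.d. bids | $1$ |

In each version, $W=B^\alpha$ is feasible for every $B\in\mathcal K$. If individual bids have distribution $G$, we let $D$ denote $G$, $G^n$, or $G^{n-1}$, respectively.

**Definition 1.** A tuple $(\beta,l,m,u)$ is a (symmetric) *moment equilibrium* for $F$ if

1. $\beta(v)$ is a minimax bid for every $v\in\operatorname{supp}F$;
2. the distribution $D$ generated by $\beta$ and $F$ satisfies $\int\varphi\,dD=m$;
3. the infimum and supremum of $\beta$ on $\operatorname{supp}F$ are $l$ and $u$.

It is *separating* if $\beta$ is strictly increasing on $\operatorname{supp}F$.

Kasberger evaluates a bid of exactly $u$ at the payoff $v-u$. We call this the *sure-win convention*. The alternative, *literal tie-breaking*, applies the auction's rule at $u$ as well. Each result states which treatment it needs.

*Remark.* Bids that win for sure must be checked separately, because the maximal loss can jump down at $u$. This happens already in the aggregate version with one moment. Under the beliefs of Example 1 in Kasberger (2022), type $0.9$ loses about $0.13$ by bidding just above $u$, but more than $0.18$ with the bid in Proposition 1 there. High types thus jump to $u$, while bids inside the range remain increasing. We do not rely on that proposition.

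## 3 Minimax Bids with Several Moments

### 3.1 Worst-case Loss

We use the following facts from Karlin and Studden (1966, Chapters II and III). Suppose that $1,\varphi_1,\dots,\varphi_k$ form a *Markov system* on $[l,u]$. This means that they are continuous and that, for each $j$, every nontrivial linear combination of $1,\varphi_1,\dots,\varphi_j$ has at most $j$ zeros. Suppose also that $m$ is *interior* to the set of attainable moment vectors.

The *index* of a discrete distribution counts each atom in $(l,u)$ as $1$ and each atom at an endpoint as $1/2$. For each $x\in(l,u)$, there is a unique *canonical distribution* $C_x\in\mathcal K$ with an atom at $x$ and index at most $(k+2)/2$. It has two properties.

- **(M1)** Every $B\in\mathcal K$ satisfies $C_x(x-)\le B(x-)\le B(x)\le C_x(x)$.
- **(M2)** Every other $B\in\mathcal K$ has mass strictly between any two atoms of $C_x$ that lie in $(l,u)$.

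Let $\overline B(x)=\sup_{\mathcal K}B(x)$ and $\underline B(x)=\inf_{\mathcal K}B(x-)$. The loss from bidding too high is bounded by
$$h(b)=\sup_{x<b}\,(b-x)\overline B(x)^\alpha .$$

**Lemma 1.** *Let $\varphi$ be continuous, $l=0$, $m$ interior, and $v>u$. For all $b\in[0,u)$, $x\in[0,u]$, and $B\in\mathcal K$,*
$$L(b|v)\ge(v-x)B(x)^\alpha-(v-b)B(b-)^\alpha, \tag{1}$$
$$L(b|v)\le\max\Big\{h(b),\ \sup_{y\ge b}(v-y)\overline B(y)^\alpha-(v-b)\underline B(b)^\alpha\Big\}. \tag{2}$$
*Under the sure-win convention, type $v$ has a minimax bid. Moreover, all nonnegative bids and values satisfy*
$$L(b|v)\le\max\{b,\ v(1-\underline B(b)^\alpha)\}. \tag{3}$$

Taking $B=C_b$ and $x=b$ in (1) gives the loss from being barely outbid,
$$f(b,v)=(v-b)\Delta(b),\qquad \Delta(b)=\overline B(b)^\alpha-\underline B(b)^\alpha .$$
This expression drives the results. A Bayesian bidder *maximizes* the product of $v-b$ and a function of the bid. A bidder whose worst case is $f$ *minimizes* such a product, which reverses the comparative statics in $v$. With the mean alone, the loss from bidding too high binds at every minimax bid inside the range. With a second moment it can be slack.

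### 3.2 Mean and Variance

**Proposition 1.** *Consider the individual version with $n=2$, range $[0,1]$, mean $1/2$, and variance $1/8$, under either treatment of ties. Every $b\in[11/16,7/10]$ is the unique minimax bid of both*
$$v^-(b)=b+\tfrac43b(1-b)(4b-1)\qquad\text{and}\qquad v^+(b)=\frac{b^2}{2b-1}>v^-(b).$$
*The bid $1$ is a minimax bid of type $5/2$.*

The function $v^-$ is increasing on this interval. The function $v^+$ is decreasing, and its inverse is the bidding function in the introduction.

**Example 1.** Let $G$ put probabilities $7/22$, $32/55$, and $1/10$ on the bids $0$, $11/16$, and $1$. Its mean is $1/2$ and its variance is $1/8$. Put the same probabilities on the values
$$\big(0,\ \tfrac{913}{768},\ \tfrac52\big)\qquad\text{or}\qquad\big(0,\ \tfrac{121}{96},\ \tfrac52\big).$$
By Proposition 1, each value distribution has a separating equilibrium with bid distribution $G$. No amount of bid data tells whether the middle value is about $1.19$ or about $1.26$.

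## 4 Identification and Existence

### 4.1 Failure of Identification

We call the statistics *regular* if they are $k$ times continuously differentiable near some positive bid at which the matrix of derivatives $(\varphi_j^{(i)})_{i,j=1}^k$ is invertible. Real-analytic statistics are regular whenever $1,\varphi_1,\dots,\varphi_k$ are linearly independent. Examples are the first $k$ moments of the bid or of its logarithm.

**Theorem 1.** *Fix $n\ge2$, any $k\ge2$ regular statistics, and any version of the model. Adopt the sure-win convention.*

*(a) There are value distributions $F\ne F'$ with moment equilibria that have the same belief and the same bid distribution. The equilibrium for $F$ is separating. The bidding function for $F'$ is strictly decreasing on an interval on which $F'$ is atomless and has positive mass.*

*(b) There are two finitely supported value distributions that differ only in the location of one interior value and have separating equilibria with the same belief and the same bid distribution.*

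The theorem holds even if the econometrician knows which statistics the bidders use. Our bid distributions have gaps, whereas Kasberger states identification for full support. With the mean alone, however, gaps are harmless, since every minimax bid inside the range determines the value. It is this inversion that fails here.

The proof considers thin competition: almost all bids are at the bottom of the range, and the remaining types have high values. The loss from bidding too high is then nearly the bid itself. We choose the moments so that $\Delta$ has a local minimum. Bids rise with the value until they reach this minimum and then turn back. Two or three moments create the turn. Each further moment is absorbed by a rare type whose minimax bid lies on a much larger scale.

### 4.2 Non-existence of a Separating Equilibrium

**Theorem 2.** *Fix $n\ge2$, let $\varphi(b)=(b,b^2)$, and take any version of the model and either treatment of ties. The following holds for all sufficiently small $p>0$. If $F$ has a positive density on $[0,1]$, mass $p$ on $[1-p,1]$, and mass at most $p^3$ on $(p^3,1-p)$, then it has no separating moment equilibrium.*

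Thus a symmetric separating equilibrium cannot be guaranteed once bidders also learn the variance, even for smooth densities. The proof shows that separation would force the moments into the region in which bids turn back.

## 5 Efficiency

The *efficiency* of an equilibrium is the winner's expected value divided by the expected highest value. In the equilibria constructed for Theorem 1, misallocation is rare. With other statistics it can be almost certain.

**Theorem 3.** *(a) Let $\rho>\frac56-\frac{13}{18}\ln2\approx0.3327$. There are finitely many bounded statistics such that, for every sufficiently large $n$, some value distribution has a moment equilibrium of the opposing-bid version with efficiency below $\rho$. This holds under either treatment of ties.*

*(b) With literal tie-breaking, every moment equilibrium has efficiency at least $(1-\ln2)/2\approx0.153$, for any statistics and any version of the model.*

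In part (a), a bidder with a high value is almost always present. She submits nearly the lowest bid, because she considers it possible that this bid wins about half of the time. In fact she almost never wins, and the good goes to lower types who bid more.

## 6 Conclusion

With the mean alone, minimax bids inside the range can be inverted for every belief. No family of two or more regular statistics has this property, even if attention is confined to equilibrium beliefs under the sure-win convention. Empirical work with richer moment beliefs must therefore check monotonicity at the estimated belief.

We leave two questions open. We have not extended Theorem 2 to three or more moments. We also do not know where the worst-case efficiency lies between the two constants of Theorem 3.

## A Omitted Proofs

### A.1 Proof of Lemma 1

A bid $b\le v$ earns at least $(v-b)W(b-)$. Every feasible $W$ satisfies $W(b-)\ge\underline B(b)^\alpha$ and $W(x)\le\overline B(x)^\alpha$. For $x<b$,
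$$(v-x)W(x)-(v-b)W(b-)\le(b-x)W(x).$$
This gives (2), and (3) for $b\le v$. A bid $b>v$ loses at most $v+(b-v)=b$.

For (1), move any atom of $B$ at $b$ to $b+\delta$. The change in the moments vanishes with $\delta$. As $m$ is interior, it can be undone by mixing in another distribution with a weight $\theta$ that also vanishes with $\delta$. The resulting $B_\delta\in\mathcal K$ satisfies $B_\delta(b)\le B(b-)+\theta$ and $B_\delta(x+\delta)\ge B(x)-\theta$. Let $\delta\to0$.

The same shift, applied to each opponent in the individual version, shows that $L(b|v)$ is unchanged for $b<u$ if the bidder wins all ties. Under the convention, $L(\cdot|v)$ is therefore a supremum of lower semicontinuous functions on $[0,u]$, so it attains its minimum there. Bids above $u$ are worse than $u$. ∎

### A.2 Proof of Proposition 1

For $x\in[1/4,3/4]$, the canonical distribution is
$$C_x=\Big(\frac12-\frac1{8x}\Big)[0]+\frac1{8x(1-x)}[x]+\Big(\frac12-\frac1{8(1-x)}\Big)[1].$$
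Let $\Pi_v(x)=(v-x)\overline B(x)$. On $[1/4,3/4]$,
$$\Pi_v(x)=\frac{v-x}2+\frac18+\frac{v-1}{8(1-x)},\qquad f(x,v)=\frac{v-x}{8x(1-x)}.$$
On this interval, $\Pi_v$ is decreasing for $v<1$ and convex for $v>1$. Above $3/4$ it equals $v-x$.

On $[0,1/4]$, Cantelli's inequality bounds $\Pi_v(x)$ by $(v-x)/(1+8(\frac12-x)^2)$, with equality at $1/4$. The logarithmic derivative of this bound is at least $8/3-1/(v-x)$. Hence, for $v\ge5/8$, the maximum of $\Pi_v$ on $[0,1/4]$ is at $1/4$.

*The loss of $b$.* It follows that $h(b)=\Pi_b(1/4)=(4b-1)/6$. Direct calculation gives
$$f(b,v^-)=h(b)\le\frac3{10}<f(b,v^+)=\frac1{8(2b-1)}\le\frac13$$
and $1<v^-<v^+\le2-b$. For either value,
$$\Pi_v(b)-\Pi_v(3/4)=\frac{(3/4-b)(2-v-b)}{2(1-b)}\ge0 .$$
By convexity, the supremum in (2) is attained at $b$. Thus $L(b|v)=f(b,v)\le1/3$.

*Other bids.* Against $C_{1/4}=\frac23[\frac14]+\frac13[1]$, a bid $\tilde b\le1/4$ loses more than $1/2$ in the sense of (1). A bid $\tilde b\ge1$ loses at least $5/6-v/3>1/3$. A bid in between loses at least $(4\tilde b-1)/6$, which exceeds $1/3$ if $\tilde b>3/4$ and exceeds $h(b)$ if $\tilde b>b$.

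On $[1/4,3/4]$, the loss is at least $f(\tilde b,v)$. The formula for $f$ is strictly convex on $(0,1)$ and has the minimizer $v-\sqrt{v(v-1)}$. This minimizer equals $b$ for $v^+$ and exceeds $b$ for $v^-$. Together, these bounds rule out every $\tilde b\neq b$ for both types.

*Type $5/2$.* Let $t$ be the opponent's mass at $1$, so $t\le1/3$ by Cantelli's inequality. The bid $1$ earns at least $\frac32(1-t/2)$. Bidding higher gains at most $3t/4\le1/4$. Since $t\le1-B(x)$ for $x<1$, bidding just above $x$ gains at most $\Pi_{7/4}(x)-3/4$. This is at most $1/4$, because $\Pi_{7/4}$ attains its maximum $1$ at $1/4$ and $3/4$.

Every other bid loses at least $1/4$. Use $C_{3/4}$ for bids above $1$, the bound $f$ on $[1/4,5/8]$, and $C_{1/4}$ for the remaining bids. ∎

### A.3 Bidding under Thin Competition

Consider a sequence of beliefs $(0,\varepsilon a,u)$ with $\varepsilon\to0$. The statistics, $a$, and $u$ may depend on $\varepsilon$. We assume that the statistics and the constant form a Markov system and that $\varepsilon a$ is interior.

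Write $v=V/(\alpha\varepsilon)$ and call $V$ the *scaled value*. Suppose that $V\ge1/2$ and that $u$ and $V$ are bounded by a power of $\ln(1/\varepsilon)$. For $B\in\mathcal K$ with $1-B(0)=O(\varepsilon)$, let $\tau(x)=(1-B(x))/\varepsilon$. Expanding the powers in (1) gives
$$L(b|v)\ge b-x+V\big(\tau(b-)-\tau(x)\big)-o(1), \tag{4}$$
uniformly in $b\in(0,u)$ and $x\in[0,u]$. For $b=0$ and $b\ge u$, the same bound holds with $\tau(b)$ in place of $\tau(b-)$.

**Lemma 2.** *Let $c>1$. Suppose that, on each compact subset of $(0,c)$ and for small $\varepsilon$, the distribution $C_x$ has no mass in $(0,x)$, mass $\varepsilon A_\varepsilon(x)$ at $x$, and mass $\varepsilon T_\varepsilon(x)$ above $x$, with its next atom at $w_\varepsilon(x)$. Suppose that these functions converge in $C^2$ on compact sets to functions $A,T,w$ such that*

- **(A)** $A(1)=1$, $A'(1)=0<A''(1)$, $A>1$ on $(0,1)$, and $A(0+)=\infty$;
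- **(B)** $T'(1)>-1$, $x+T(x)>1+T(1)$ on $(1,c)$, and $c>1+T(1)$;
- **(C)** $w(0+)-T(0+)>1$.

*Then, under either treatment of ties, the following holds for every sufficiently small $\eta>0$ once $\varepsilon$ is small.*

*(i) Each type with $V\in[1+\eta,1+2\eta]$ has a unique minimax bid. This bid is continuous and strictly decreasing in $V$, and it tends to $1$ uniformly.*

*(ii) Each of these bids $b$ is also the unique minimax bid of a type $v^-(b)$. The function $v^-$ is continuous and strictly increasing, and its scaled value tends to $1$ uniformly.*

*Proof.* **Loss of bidding too low.** Choose $x_1\in(1+T(1),c)$. Choose $\delta_0<\min\{1/2,x_1-1\}$ such that $T'>-1$ and $A''>0$ on $J_0=[1-\delta_0,1+\delta_0]$. Let $g_V(x)=x+VT(x)$.

By (B), there is an interval $J=[1-\delta,1+\delta]\subset J_0$ such that, for all $V,b\in J$, we have $g_V'>0$ on $J_0$ and
$$g_V(b)<\min\Big\{x_1,\ \min_{[1+\delta_0,\,x_1]}g_V\Big\}.$$
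By (M1), the function $v-(v-x)\overline B(x)^\alpha$ converges to $g_V$ in $C^1$ on $[1-\delta_0,x_1]$. It is at least $x_1$ beyond $x_1$. For small $\varepsilon$, the supremum in (2) is therefore attained at $b$. Hence $L(b|v)\le\max\{h(b),f(b,v)\}$ for $V,b\in J$.

**Loss of bidding too high.** Let $0<x<b\in J$. Since $C_{x_1}$ has no mass in $(0,x_1)$, property (M2) implies that $C_x$ has no atom in $(x,x_1)$. Inequality (1) with $B=C_x$ gives $L(b|v)\ge(b-x)\overline B(x)^\alpha$. Taking the supremum over $x$, and using $L\ge f$, we obtain the exact formula
$$L(b|v)=\max\{h(b),f(b,v)\}\qquad(V,b\in J).$$
The function $h$ is convex, vanishes at $0$, and satisfies $h(b)=b(1-O(\varepsilon))$. It is thus continuous and strictly increasing on $J$. Moreover, $f(\cdot,v)\to VA$ in $C^2(J)$.

**Bids outside $J$.** By (A) and (C), there is $x_0\in(0,\delta)$ with $A(x_0)>2$ and $w(x_0)-x_0-T(x_0)>1$. Apply (4) with $(B,x)=(C_b,b)$ in the second row below and with $(C_{x_0},x_0)$ in the others.

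| Bids | Lower bound on the loss, up to $o(1)$ |
|---|---|
| $b\le x_0$ | $VA(x_0)-x_0$ |
| $x_0\le b\le1-\delta$ | $V\min_{[x_0,1-\delta]}A$ |
| $1+\delta\le b<w_\varepsilon(x_0)$ | $1+\delta-x_0$ |
| $b\ge w_\varepsilon(x_0)$ | $w(x_0)-x_0-VT(x_0)$ |

All four bounds exceed $1$ at $V=1$. For small $\eta<\delta/2$, they exceed $1+3\eta$ whenever $|V-1|\le2\eta$. Since $L(1|v)\le1+2\eta+o(1)$, these types bid in $J$.

**Minimization of maximal loss.** Let $V\in[1+\eta,1+2\eta]$. The function $f(\cdot,v)$ has a positive second derivative on $J$, and its minimizer $b(v)$ tends to $1$. There, $f$ tends to $V$ and $h$ tends to $1$. Hence $b(v)$ is the unique minimax bid.

The first-order condition is $(v-b)\Delta'(b)=\Delta(b)>0$. The implicit function theorem gives $b'(v)=-\Delta'(b)/f_{bb}<0$, which proves (i).

For $b=b(v)$, let $v^-=b+h(b)/\Delta(b)$. Its scaled value tends to $1$, so $v^-<v$. This type loses $h(b)=f(b,v^-)$ at $b$. Higher bids in $J$ are worse because $h$ is strictly increasing. For lower bids $\tilde b\in J$,
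$$\frac{f(\tilde b,v^-)}{f(b,v^-)}=\frac{f(\tilde b,v)}{f(b,v)}\cdot\frac{(v^--\tilde b)(v-b)}{(v^--b)(v-\tilde b)}>1 .$$
Thus $b$ is the unique minimax bid of $v^-$. Finally, $f(\tilde b,v^-(b))>h(b)>h(\tilde b)$ implies $v^-(\tilde b)<v^-(b)$. ∎

**Two moments.** Let $\varphi=(b,b^2)$ and $u=2$. Suppose that $a\to(1+2\gamma,1+4\gamma)$ with $0<\gamma<1/2$, and put $c=(1+4\gamma)/(1+2\gamma)$. For $x\in(0,c)$, the canonical distribution is supported on $\{0,x,2\}$. The two moment equations give
$$A(x)=\frac1{x(2-x)},\qquad T(x)=\gamma-\frac{x-1}{2(2-x)},\qquad w(x)=2. \tag{5}$$
Since $1+\gamma<c<3/2$ and $T(0+)=\gamma+1/4$, conditions (A)–(C) hold.

### A.4 Proof of Theorem 1

**Reduction to powers.** Let $b_0$ be a point of regularity. Invertible linear combinations of the statistics and added constants do not change the belief sets. We may therefore assume that $\varphi_j(b_0+x)=x^j+o(x^k)$.

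As $\kappa\to0$, the function $\kappa^{-j}\varphi_j(b_0+\kappa x)$ converges to $x^j$ in $C^k$ on any bounded interval. Applying $x\mapsto b_0+\kappa x$ to bids and values multiplies all payoffs by $\kappa$. Bids below the range never win and are no better than its lowest point.

Hence, for each $\varepsilon$ and $u$, we may assume that $l=0$, that $\varphi_j(0)=0$, and that $\varphi_j$ is within $\varepsilon^2$ of $x^j$ in $C^k[0,u]$. For small $\kappa$, the Wronskians of $1,\varphi_1,\dots,\varphi_j$ are positive, so we have a Markov system. All rescalings below are by powers of $\ln(1/\varepsilon)$, so the error $\varepsilon^2$ vanishes from every limit.

We describe a distribution by its *scaled masses* on $(0,u]$, which are its probabilities divided by $\varepsilon$. The remaining probability lies at $0$. Once Lemma 2 applies, let $I$ be the interval of bids in its part (i), with $\eta<1/2$. Let $\pi$ be the uniform distribution on $I$ for part (a) of the theorem, and a point mass in $I$ for part (b).

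**Two statistics.** Let $u=2$ and $a=(3/2,2)$, so that (5) holds with $\gamma=1/4$. The moment equations for the scaled measure $p_1\pi+p_2[2]$ have a solution that tends to $(1,1/4)$. Let $D\in\mathcal K$ be the corresponding distribution.

**Three or more statistics.** Let $R=\ln(1/\varepsilon)$ and $u=R^{2k-5}$. Set
$$(a_1,a_2,a_3)=\tfrac15(8,14,32),\qquad a_j=R^{(j-3)^2},\quad t_j=R^{2(j-3)}\quad(4\le j\le k).$$
The first three entries are the moments of $[1]+\frac15[3]$. We construct $D$ in three steps.

*Step 1: matching the moments.* Suppose that $(y_1,y_2,y_3)\to(1,y,z)$ with $7/4\le y<3<z$, and that $y_j/t_j\in[1/2,2]$ for $j\ge4$. We claim that the moment equations have a positive solution $(p_j)$ on these $k$ points, with $p_1,p_2,p_3$ bounded and $p_j\sim a_j/y_j^j$ for $j\ge4$.

Divide equation $i$ by $a_i$, and use the unknowns $p_jy_j^j/a_j$ for $j\ge4$. The coefficient of such an unknown in equation $i\ge3$ is $O(R^{-(i-j)^2})$, and it equals $1$ for $i=j$. Its coefficients in the first two equations tend to zero. So do the coefficients of $p_1,p_2,p_3$ in the equations $i\ge4$.

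The system thus converges to an invertible block-diagonal one. It remains to check the signs in the first block. Let
$$Q(y,z)=a_3-(y+z)a_2+yza_1=\tfrac32+\tfrac85\big(y-\tfrac74\big)\big(z-\tfrac74\big),$$
so that $Q(1,z)=\frac65(3-z)$. Lagrange interpolation gives the limiting weights
$$\frac{Q(y,z)}{(y-1)(z-1)},\qquad\frac{Q(1,z)}{y(y-1)(y-z)},\qquad\frac{Q(1,y)}{z(z-1)(z-y)}.$$
They are positive, which proves the claim. It also follows that $\varepsilon a$ is interior. The limiting system is unchanged if $[y_1]$ is replaced by $\pi$ and a scaled mass $\varepsilon$ is placed at $u$.

*Step 2: canonical distributions.* Let $c=7/4$ and $x\in(0,c)$. We seek a distribution with scaled mass $A$ at $x$ and $T$ at $w$. For each even $j$ with $4\le j\le k$, it also has scaled mass $q_ja_jR^{-j(2j-5)}$ at $s_jR^{2j-5}$. If $k$ is even, we fix $s_k=1$, so that the last atom lies at $u$. There are $k$ unknowns, and the index is $(k+2)/2$.

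The contribution of atom $j$ to equation $i\ge3$, divided by $a_i$, has order $R^{-(i-j)(i-j-1)}$. It vanishes unless $i\in\{j,j+1\}$. The atom's scaled mass and its contributions to the first two equations vanish too. The equations therefore converge, in $C^2$ on compact sets, to
$$Ax^i+Tw^i=a_i\quad(i=1,2,3),\qquad q_js_j^i=1\quad(i\in\{j,j+1\},\ i\le k).$$
These are solved by $q_j=s_j=1$ and
$$A=\frac3{x(2x^2-7x+8)},\qquad w=\frac{16-7x}{7-4x},\qquad T=\frac{(7-4x)^3}{5(2x^2-7x+8)(16-7x)}.$$
The Jacobian is invertible. For the first block, this holds because $T>0$ and no nonzero cubic vanishes at $0$, at $x$, and twice at $w$. The implicit function theorem now yields $C_x$ and the convergence required in Lemma 2.

The identity $3/A=3-(x-1)^2(3-2x)$ gives (A). It also gives $A\ge32/35$ on $(0,c)$. On $[1,c)$, the denominator of $T$ decreases, so
$$T(x)\ge\tfrac15\big(1-\tfrac43(x-1)\big)^3\ge\tfrac15-\tfrac45(x-1),$$
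with equality at $1$. This gives (B). Finally, $w(0+)-T(0+)=16/7-343/640>1$. Lemma 2 applies.

*Step 3: the remaining bids.* Markov's inequality and (3) give, for $b\ge1$ and each $j$,
$$L(b|v)\le\max\{b,\ Va_j/b^j\}+o(1). \tag{6}$$
Let $y_2$, $y_3$, and $y_j$ for $j\ge4$ be minimax bids of the scaled values $2$, $1000$, and $V_j=t_j^{j+1}/a_j$, respectively. They exist by Lemma 1.

- For $V=2$, (6) with $j=2$ bounds the minimax loss by $1.78+o(1)$. For any fixed $c'<c$, the argument for the first two rows of the table shows that bids up to $c'$ lose at least $64/35-o(1)$, and $64/35>1.78$. By (4) with $C_{x_0}$ and small $x_0$, every bid $b$ loses at least $b-1.1-o(1)$. All limit points of $y_2$ thus lie in $[7/4,2.9]$.

- For $V=1000$, (6) with $j=2$ bounds the minimax loss by $15+o(1)$. The distribution $C_{4/3}$ has an atom tending to $4$ with scaled mass tending to $1/16$, and vanishing scaled mass above it. Apply (4) with $x$ at this atom. Bids up to $3.5$ lose more than $58$, and every bid $b$ loses at least $b-4-o(1)$. All limit points of $y_3$ lie in $[3.5,19]$.

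- For $V=V_j$, (6) bounds the minimax loss by $t_j+o(1)$. Apply Step 1 to the points $1,2,4,t_4,\dots,t_k$, with $t_j$ replaced by $t_j/2$. Multiplied by $V_j$, the scaled mass at $t_j/2$ is $(2^j+o(1))t_j$, and the scaled mass above it is $o(t_j)$. By (4), bids up to $t_j/2$ lose at least $(2^j-\frac12-o(1))t_j$. Bids of at least $2t_j$ lose at least $(\frac32-o(1))t_j$. Hence $y_j/t_j\in[1/2,2]$.

Pass to a subsequence on which $y_2$ and $y_3$ converge. Step 1 gives $D\in\mathcal K$ as a mixture of $[0],\pi,[y_2],\dots,[y_k],[u]$ with positive weights.

**The equilibria.** In either case, fix a small $\varepsilon$. Type $0$ has zero loss at the bid $0$. Since $D$ has an atom at $u$, inequality (1) shows that every $b<u$ loses at least $v(1-D(u-)^\alpha)-u$. Under the convention, the bid $u$ loses at most $u$. It is therefore the minimax bid of every sufficiently high type, and we fix one such type above all the others.

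Let $G$ be $D$, $D^{1/n}$, or $D^{1/(n-1)}$, according to the version. It has the same support and the same atoms as $D$. Assign to each bid outside $I$ the type specified above. To $b\in I$ assign either $v^-(b)$ or the type in Lemma 2(i). Let $F$ and $F'$ be the images of $G$ under these two assignments.

In both cases, every type in the support makes a minimax bid, the bid distribution is $G$, and the belief is correct. The first assignment is strictly increasing. The second is strictly decreasing on $I$, which proves (a). If $\pi$ is a point mass, both assignments are strictly increasing on the support of $G$, which proves (b). ∎

### A.5 Proof of Theorem 2

Suppose that separating equilibria exist along a sequence $p\to0$. Their bid distributions are atomless, so their moments are interior. We pass to subsequences as needed. We call the types in $[1-p,1]$ *high*.

**Orders of magnitude.** First, $l=0$. Otherwise, a type in $(0,l)$ would win with positive probability at a price above her value, although bidding $0$ has zero loss.

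Type $1-p$ earns at most $(1-p)^2$ and could earn almost $1-p-u$. Her minimax loss is at most $u$ by (3). Hence $u\ge p(1-p)/2$. Type $p^3$ wins with probability at least $1/2$ and has minimax loss at most $p^3$. Hence $\beta(p^3)\le3p^3$.

Rescale bids and values so that $u=2$. The highest value is now $\bar v=O(1/p)$. Under $D$, the types that are not high contribute $O(p^2)$ to $m_1$, and $m_1,m_2=O(p)$. Let $z=\lim\alpha\bar vm_2<\infty$.

We have $\bar v\to\infty$. Otherwise, by (3), the bid $\sqrt{m_1}$ would have vanishing loss for the highest type. Her equilibrium bid $2$ would lose $2-o(1)$ against the true distribution.

For every fixed $b>0$, Markov's inequality and (3) give all high types the bound
$$L(b|v)\le\max\{b,\ z/b^2\}+o(1). \tag{7}$$

Let $\sigma^2=m_2-m_1^2$. For $x\in[m_2/m_1,2]$, the set $\mathcal K$ contains a two-point distribution $P_x$. It has mass $\sigma^2/(\sigma^2+(x-m_1)^2)\le m_2/x^2$ at $x$, and the rest at a point of $[0,m_1]$.

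Against $P_2$, the highest type's bid $2$ loses at least $2-z/4-o(1)$. If $z<5/2$, this exceeds $11/8$, while (7) shows that the bid $1.36$ loses at most $1.36+o(1)$. Therefore $z\ge5/2$.

It follows that $m_1$ and $m_2$ have exact order $p$ and that $\sigma^2\sim m_2$. Let $c=\lim m_2/m_1>0$. The ratio $m_2/m_1$ is a weighted average of bids in which the high types have weight $1-o(1)$. Some high types therefore make bids $b^-,b^+<2$ with $\lim b^-\le c\le\lim b^+$.

**An upper bound on $c$.** Against $P_2$, the bid $b^+$ loses at least $c-o(1)$. For $t\in[0,2]$ and $x\ge0$, we have $t(t-x)\le4\cdot\mathbf 1\{t>x\}$. Hence $1-\overline B(x)\ge(m_2-xm_1)^+/4$. A high type who bids just above $2$ thus loses, up to $o(1)$, at most
$$\sup_{x\ge0}\Big(2-x-\frac z4\big(1-x/c\big)^+\Big)=\max\{2-z/4,\ 2-c\}.$$
So $c\le\max\{11/8,2-c\}$, which gives $c\le11/8$.

**A lower bound on $c$.** Suppose that $c\le1$. Fix $x\ne c$ slightly above $b_*=\lim b^-$. If $x>c$, the atom of $P_x$ at $x$, multiplied by $\alpha\bar v$, tends to $z/x^2$. If $x<c$, use the distribution in $\mathcal K$ on $\{0,x,2\}$. Its atom at $x$ is $(2m_1-m_2)/(x(2-x))$, and the corresponding limit is
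$$\frac{z(2-c)}{c\,x(2-x)}\ge\frac z{c^2}.$$
By (1), the bid $b^-$ loses at least $z/\max\{x,c\}^2-(x-b_*)-o(1)$. By (7), the minimax loss is at most $z^{1/3}+o(1)$. Letting $x\downarrow b_*$ gives $z\le z^{1/3}$, which contradicts $z\ge5/2$.

**The contradiction.** We have shown that $c\in(1,11/8]$. Put $\varepsilon=2m_1-m_2$. Then $m/\varepsilon\to(1+2\gamma,1+4\gamma)$, where $\gamma=(c-1)/(2(2-c))\in(0,3/10]$. By (5), Lemma 2 applies.

The highest scaled value $\alpha\varepsilon\bar v$ tends to $z(2-c)/c\ge25/22>1$. For small $\eta$, the types in Lemma 2(i) therefore belong to the support of $F$. Their unique minimax bids are strictly decreasing, which contradicts separation. ∎

### A.6 Proof of Theorem 3

**Part (a).** Fix $r$ slightly below $1/2$ and a small $\delta>0$. We use the range $l=-\delta$, $u=1-r$, and add $\delta$ to all bids and values at the end.

Choose a grid
$$0=x_0<x_1<\dots<x_N<\frac{r^2-\delta}{1-r}$$
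in which all gaps, including the last, are at most $\delta$. Let $S=\{x_0,\dots,x_N,u\}$. Let $W^*$ be the distribution on $S$ with $W^*(0)=\delta$ and $W^*(x_i)=r/(1-x_i)$ for $i\ge1$. Then $(1-x)W^*(x)\le r$ for all $x$. The mass at $u$ vanishes as $\delta\to0$ and $r\to1/2$, so we may assume that it is at most $1/3$. The true distribution of the highest opposing bid will be
$$D=\delta^2[l]+(1-\delta^2)W^*.$$

*The statistics.* For each $s\in S$, take the statistic $\mathbf 1_{\{s\}}-W^*(\{s\})\mathbf 1_S$. Take one more that equals $-1$ on $(l,0)$, equals $(u-x)/(x+r)$ at $x\in(0,u)\setminus S$, and vanishes elsewhere. All have mean zero under $D$. The set $\mathcal K$ then consists of the mixtures of $[l]$, $W^*$, and the distributions
$$B_{y,x}=(u-x)[y]+(x+r)[x],\qquad y\in(l,0),\quad x\in(0,u)\setminus S.$$

Consider a type $v>0$. A bid $b\ge0$ loses $b+\delta$ against $[l]$. A bid $b\in[0,u)$ also has maximal loss at least $(v-b)(b+r)$, as we see by letting $x\downarrow b$. A negative bid has maximal loss at least $v$, as we see by taking $y>b$ and $x\downarrow0$.

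For upper bounds, we treat all ties as lost. The loss is then convex in $W$, so it suffices to check the components of the mixtures. For $0\le b\le v\le1$, the loss against $[l]$ or $B_{y,x}$ is at most
$$\max\{b+\delta,\ (v-b)(b+r)\}.$$
Indeed, a lower bid gains at most $b+\delta$. Bidding just above $x\ge b$ gains $(v-x)-(u-x)(v-b)$, which is nonincreasing in $x$.

*The types.*

- Type $l$ bids $l$ and has zero loss.

- Type $1$ bids $0$ and loses at most $r$, also against $W^*$. Every other bid loses more, since $(1-b)(b+r)>r$ on $(0,u)$ and $u>r$.

- For $i\ge1$, type $v_i=x_i+s_i$ bids $x_i$, where $s_i=(x_i+\delta)/(x_i+r)$. The choice of grid gives $s_i<r$ and $v_i<1$. The concave function $(v_i-b)(b+r)$ equals $x_i+\delta$ at $x_i$ and is larger at $0$. Hence every other bid loses more than $x_i+\delta$. It remains to check that $x_i$ loses at most $x_i+\delta$ against $W^*$. For $i\ge2$, it loses at most $v_ir-s_ir\le x_i$. For $i=1$, the highest possible payoff is at most $\max\{\delta,\ s_1r/(1-x_1)\}\le x_1+\delta$.

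- Type $2$ bids $u$. Lower bids gain at most $u+\delta$, and ties cost at most $(2-u)/3\le u$. Its maximal loss is thus $u+\delta$. Letting $x\uparrow u$ shows that any lower bid has maximal loss at least $2-u>u+\delta$. Higher bids are worse against $[l]$.

Let $G=D^{1/(n-1)}$, and let $F$ be its image under this assignment of types to bids. This defines a moment equilibrium.

*The surplus.* As $n\to\infty$, the probability that no bidder has type $1$ tends to $D(l)/D(0)\le\delta$. The expected highest value is therefore at least $1-\delta-o(1)$. The distribution of the winning bid tends to $D$.

Now let $\delta\to0$ and $r\to1/2$. Then $D$ tends to the distribution function $1/(2(1-x))$ on $[0,1/2]$, and types $1$ and $2$ win with vanishing probability. The winner's expected value tends to
$$\int_0^{1/2}\Big(x+\frac{2x}{1+2x}\Big)\frac{dx}{2(1-x)^2}=\frac56-\frac{13}{18}\ln2 .$$

**Part (b).** Let $U(v)$ be the true equilibrium payoff of type $v$. We first show that $U(v)\ge0$. Let $M$ be the supremum of her highest possible payoffs over the feasible distributions. If $M=0$, bidding $v$ has zero loss, so $U(v)=0$. If $M>0$, a bid above $v$ has maximal loss at least $M$. The bid $v-M/2$ loses at most $\max\{M/2,\ M(1-M/(2v))\}<M$. So she does not bid above $v$.

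The bid $v/2$ loses at most $v/2$ against any distribution, and the true distribution is feasible. With $Z=U(v)+v/2$, the distribution $H$ of the winning bid therefore satisfies $(v-x)H(x)\le Z$ for all $x$. If $Z<v$, the expected revenue is at least
$$\int_0^{v-Z}\Big(1-\frac Z{v-x}\Big)dx=v-Z+Z\ln\frac Zv .$$
Since $Z\ge v/2$ and $t\ln t$ increases on $[1/2,1]$, revenue plus $U(v)$ is at least $v(1-\ln2)/2$. The same inequality is immediate if $Z\ge v$.

The winner's expected value is revenue plus $\sum_i\mathbb E\,U(v_i)$. As $U\ge0$, this is at least revenue plus $\mathbb E\,U(\max_iv_i)$. Applying the inequality to $v=\max_iv_i$ and taking expectations completes the proof. ∎
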